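# Averaging one-varying-coefficient quantile regressions can beat the true model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to average $p$ quantile regressions, each with one varying coefficient, when in fact no coefficient varies. For least squares, an average with nonrandom weights never improves on the true model. We show that under the check loss it can. We expand the expected quantile prediction error to second order, uniformly over nonrandom weights. The errors, the index variable and the sub-Gaussian covariates are assumed independent, $p\le n^{1/3-\epsilon}$, and the number $B$ of basis functions per varying coefficient is at most polylogarithmic. For independent normal covariates and a trigonometric basis, the equally weighted average overtakes the true model at the sharp threshold $p^4=4\tau(1-\tau)nB$, whatever the smooth error density. The kernel version of the average also improves on correctly specified local fits with the same bandwidth. This gain is of second order for locally constant coefficients and the uniform kernel. It is of first order at the median, for symmetric errors, locally linear coefficients and a small fixed bandwidth.

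**Keywords** Model averaging · Quantile regression · Oracle estimator · Second-order risk · Varying coefficient

## 1 Introduction

Regression quantiles (Koenker and Bassett 1978) become much more flexible when their coefficients may change with an index variable, but the analyst seldom knows which coefficients do. Zhan et al. (2023), following the mean regression work of Li et al. (2018), avoid this decision. They fit $p$ sub-models, the $j$th of which lets only the $j$th coefficient vary, and average the predictions. In their simulations the average has a smaller quantile prediction error (QPE) than the oracle estimator based on the true model. Their optimality theorem, like that of Lu and Su (2015), is a first-order comparison among weights and does not address this finding.

The usual reason for beating an oracle is that some bias has been traded for variance. We ask whether the average can win when there is no bias to trade. Suppose that no coefficient varies, so that each sub-model is the true model plus some useless regressors. What is the price of averaging them?

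For least squares with homoscedastic errors, the price is never negative. An average with nonrandom weights is linear and unbiased, so the Gauss–Markov theorem applies. The gains from least squares averaging found by Peng and Yang (2022) and Cui and Yang (2026) are therefore absent here. Xu and Zhang (2024) show that the true model stays asymptotically risk optimal when nested underfitted candidates are added.

For quantile regression the price can be negative. Under the independence and growth conditions of Section 2.1, Theorem 1 writes it as an overfitting cost minus an explicit gain. With independent normal covariates, a trigonometric basis and equal weights, the price, measured in estimated parameters, is asymptotically

$$\frac Bp-\frac p2\sqrt{\frac{B}{n\tau(1-\tau)}}.$$

It changes sign at $p^4=4\tau(1-\tau)nB$. When $p$ exceeds this threshold by a sufficient constant factor, the best weight on the true model tends to zero even if that model is offered as a candidate (Theorem 2). Theorems 3 and 4 give related results for the local estimator of Zhan et al. (2023), with locally constant and locally linear coefficients, respectively.

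The closest earlier results concern deliberate smoothing. Sample quantiles can be improved by kernel smoothing (Falk 1984) or by averaging over subsamples (Kaigh and Lachenbruch 1982; Knight and Bassett, n.d.), and regression quantiles by smoothing the loss (Fernandes et al. 2021). Our gain has the same origin. Here, however, each candidate is an unsmoothed fit to the full sample, and the smoothing is produced by overfitting itself. Mentch and Zhou (2022) found that noise features can help bagging through shrinkage. Our estimators are regression equivariant and do not shrink the true coefficients.

The main difficulty is the accuracy required. For fixed dimension, the density approximation of Portnoy (2012) has relative error $n^{-1/2}\log^{3/2}n$, which exceeds the gain when $B$ is fixed. The expansions of De Angelis et al. (1993) concern a fixed dimension and a smooth design. We need $p$ of order $n^{1/4}$, and we obtain the mean squared error of a regression quantile with relative error $p^{3/2}n^{-1+o(1)}$.

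Section 2 gives the setting and the results, and Section 3 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

Fix $\tau\in(0,1)$ and let $\rho_\tau(e)=e(\tau-1\{e<0\})$. The model is

$$Y=X^\top\alpha(U)+\varepsilon,\qquad X=(X_1,\dots,X_p)^\top,\quad X_1=1.$$

Let $F$ and $f$ be the distribution function and density of $\varepsilon$. Write $f_0=f(0)$, $\Sigma=E(XX^\top)$ and $\tilde X=\Sigma^{-1/2}X$.

### 2.1 Candidate models and estimation

We first fit the sub-models globally, using a basis $\phi(u)\in\mathbb R^B$. For $1\le j\le p$, let $\widehat Q_j$ minimize $\sum_i\rho_\tau(Y_i-Q(\mathbf X_i,U_i))$ over the functions

$$Q(x,u)=x^\top b+x_j\,\phi(u)^\top\gamma .$$

Let $\widehat Q_0$ be the fit with $\gamma=0$. This is the oracle when $\alpha$ is constant. Throughout, ties are broken by taking the lexicographically smallest coefficient vector, and a fit with a singular design is set to zero.

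Let $\mathcal H_0$ be the simplex of weights $w=(w_0,\dots,w_p)$. The oracle corresponds to the vertex $w^0=(1,0,\dots,0)$, and the face $\mathcal H=\{w\in\mathcal H_0:w_0=0\}$ is the weight set of Zhan et al. (2023). Put $\widehat Q_w=\sum_jw_j\widehat Q_j$, and let $E_*$ denote expectation over a new observation. The risk is the expected excess QPE,

$$R_n(w)=E\min\Big\{1,\;E_*\big[\rho_\tau(Y-\widehat Q_w(X,U))-\rho_\tau(\varepsilon)\big]\Big\}.$$

The truncation only removes the need for moment conditions on the fits. In Theorems 1 and 2 it is active with probability smaller than every power of $1/n$.

The quantities $p$, $B$, $\phi$ and the law of $X$ may depend on $n$. The constants $C_0$ and $\epsilon>0$ in the following assumptions do not.

(A1) The observations are i.i.d., and $X$, $U$ and $\varepsilon$ are mutually independent.

(A2) $\Sigma$ is nonsingular with unit diagonal, and $v^\top\tilde X$ has sub-Gaussian norm at most $C_0$ for every unit vector $v$.

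(A3) The law of $\varepsilon$ is fixed, $F(0)=\tau$ and $f_0>0$. The density $f$ is bounded, and twice continuously differentiable near zero.

(A4) $E\phi(U)=0$, $E\phi(U)\phi(U)^\top=I_B$ and $\sup_u\|\phi(u)\|\le(\log n)^{C_0}$.

(A5) $2\le p\le n^{1/3-\epsilon}$.

Let $\ell=E\|\phi(U)\|$. With the convention $X_0=0$, define

$$\kappa_{jk}=\ell\sqrt{2/\pi}\;E\Big[\|\tilde X\|^2\big(X_j^2+X_k^2-2\Sigma_{jk}X_jX_k\big)^{1/2}\Big],\qquad0\le j,k\le p.$$

Then $\kappa_{jj}=0$, and $\kappa_{jk}>0$ for $j\ne k$. The price of averaging is

$$D_n(w)=\frac{2nf_0}{\tau(1-\tau)}\big\{R_n(w)-R_n(w^0)\big\}.$$

**Theorem 1** *Let* (A1)–(A5) *hold and let $\alpha$ be constant. Then $R_n(w^0)\sim p\tau(1-\tau)/(2nf_0)$. Moreover, there is $c>0$ such that, uniformly over nonrandom $w\in\mathcal H_0$,*

$$D_n(w)=B\sum_{j,k=1}^pw_jw_k\Sigma_{jk}^2-\frac{1}{2\sqrt{n\tau(1-\tau)}}\sum_{j,k=0}^pw_jw_k\kappa_{jk}+O\big(n^{-c}\eta_n(w)+n^{-2}\big),\tag{1}$$

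*where $\eta_n(w)=\sum_{j,k=1}^pw_jw_k|\Sigma_{jk}|+(1-w_0)p/\sqrt n$.*

The first term of (1) is the cost of overfitting. A single sub-model has $D_n=B+o(1)$, so every candidate is worse than the oracle. The second term is a gain, and it vanishes only at the vertices of the simplex.

***Remark 1*** The gain can be interpreted as follows. The useless term $X_j\phi(U)^\top\widehat\gamma_j$ moves the jump of each observation's score by about $\sqrt{B/n}$. Different candidates move it differently, so the averaged score is a smoothed indicator. Smoothing a jump lowers the variance in proportion to the displacement, and this benefits all $p$ true coefficients. The cost is quadratic in the displacement and is diluted by averaging.

### 2.2 Weight choice

Let $\bar w=(0,1/p,\dots,1/p)$ and

$$\lambda_n=\frac{\ell\,p^2}{2B\sqrt{n\tau(1-\tau)}}.$$

**Theorem 2** *In the setting of Theorem 1, let $X_2,\dots,X_p$ be independent standard normal.*

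(i) *For all large $n$, the oracle $w^0$ does not minimize $R_n$ over $\mathcal H_0$.*

(ii) *If $p\to\infty$, then*

$$D_n(\bar w)=\frac Bp\big\{1-\lambda_n+o(1+\lambda_n)\big\}.$$

*Hence $\bar w$ is eventually worse than the oracle if $\limsup\lambda_n<1$, and eventually better if $\liminf\lambda_n>1$.*

(iii) *If $\lambda_n\to\lambda\in(0,\infty)$, then every minimizer $w^*$ of $R_n$ over $\mathcal H_0$ satisfies*

$$w_0^*\to\max\Big\{0,\;1-\frac{2\lambda}{\pi+(4-\pi)\lambda}\Big\}.$$

*This limit is zero exactly when $\lambda\ge\pi/(\pi-2)$.*

***Remark 2*** Let $U$ be uniform on $[0,1]$, and let $\phi$ consist of $\sqrt2\cos2\pi ku$ and $\sqrt2\sin2\pi ku$ for $1\le k\le B/2$. Then $\ell=\sqrt B$, and $\lambda_n=1$ reads $p^4=4\tau(1-\tau)nB$. This lies inside the range (A5) when $\epsilon<1/12$. If $\lambda_n\to\infty$, equal weights reduce the oracle's risk by a fraction asymptotic to $\frac12\sqrt{B/\{n\tau(1-\tau)\}}$. The gain is thus of second order, and it is larger in the tails.

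### 2.3 Local linear fitting

Now let $U$ be uniform on $[0,1]$, and consider a window $[u-h,u+h]\subset[0,1]$. For $S\subset\{1,\dots,p\}$, let $\widehat\alpha^S$ be the $a$-component of the minimizer of

$$\sum_{i=1}^n\rho_\tau\Big(Y_i-\mathbf X_i^\top a-(U_i-u)\sum_{j\in S}b_jX_{ij}\Big)K\Big(\frac{U_i-u}h\Big).$$

The choice $S=\{j\}$ is criterion (1) of Zhan et al. (2023). Their averaged prediction at $u$ is $x^\top\widehat\alpha_w$, where $\widehat\alpha_w=\sum_{j=1}^pw_j\widehat\alpha^{\{j\}}$. Taking $S=\{1,\dots,p\}$ gives the fully varying coefficient fit, and taking the set of truly varying coefficients gives a local oracle. Put

$$\mathrm{MSE}(\widehat a)=E\min\{1,\|\Sigma^{1/2}(\widehat a-\alpha(u))\|^2\}.$$

**Theorem 3** *Let* (A1)–(A3) *hold, let $K$ be uniform on $[-1,1]$, and let $\alpha$ be constant on the window. Condition on the number $N$ of observations in the window, and let $N\to\infty$ with $2\le p\le N^{1/3-\epsilon}$. There is $c>0$ such that, uniformly over $S$ and nonrandom $w\in\mathcal H$,*

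$$\frac{\mathrm{MSE}(\widehat\alpha_w)}{\mathrm{MSE}(\widehat\alpha^S)}=1-\frac{\sum_{j,k}w_jw_k\kappa_{jk}}{2p\sqrt{N\tau(1-\tau)}}+O(N^{-1/2-c}),$$

*where $\kappa_{jk}$ is computed with $\ell=\sqrt3/2$.*

The local slopes do not enter the prediction at $u$, so there is no cost term and no threshold. For a fixed law of $X$, every fixed average of two or more sub-models eventually beats all $2^p$ local fits.

When the coefficients do vary, the omitted slopes displace the scores, and the gain can appear in the limit distribution itself.

**Theorem 4** *Let* (A1)–(A3) *hold with $\tau=1/2$, a fixed $p\ge2$ and a fixed law of $X$. Let $f$ be even, continuous and positive, and let $K$ be a bounded symmetric density on $[-1,1]$. Suppose that $\alpha$ is affine near $u\in(0,1)$ with slope $\dot\alpha$, and put $b^*=\Sigma\dot\alpha$. Fix $w\in\mathcal H$ and $S\supset\{j:\dot\alpha_j\ne0\}$.*

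*For each sufficiently small fixed $h$, the vectors $\sqrt{nh}(\widehat\alpha_w-\alpha(u))$ and $\sqrt{nh}(\widehat\alpha^S-\alpha(u))$ have centered normal limits. As $h\to0$, their covariance matrices $\Omega_w(h)$ and $\Omega_S$ satisfy*

$$\frac{\operatorname{tr}\Sigma\Omega_w(h)}{\operatorname{tr}\Sigma\Omega_S}=1-\frac{2f_0h}{p}\,\frac{\int|v|K^2(v)dv}{\int K^2(v)dv}\sum_{j,k}w_jw_kE\big[\|\tilde X\|^2|b_j^*X_j-b_k^*X_k|\big]+o(h).$$

*The sum is positive if $\dot\alpha\neq0$ and $w_1,\dots,w_p>0$.*

## 3 Concluding remarks

Under the check loss, an average of overfitted models can be more accurate than the true model, although each of them is less accurate. For one-varying-coefficient candidates with independent normal covariates, Theorem 2 locates the point at which this happens.

The results have several limits. They concern nonrandom weights, including equal and risk-optimal weights, and do not cover weights chosen by cross-validation. Theorem 4 lets $n\to\infty$ before $h\to0$. We have not run simulations, and we do not claim that this mechanism accounts for the whole margin reported by Zhan et al. (2023). Heteroscedastic errors, polynomially growing $B$ and $p\ge n^{1/3}$ are left open.

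## Appendix

### A.1. Proof of Theorem 1

Call an event *negligible* if its probability is $O(n^{-A})$ for every $A$. For nonrandom $b>0$, write $a\prec b$ or $a=O_\prec(b)$ if $\{\|a\|>n^cb\}$ is negligible for every $c>0$. For nonrandom $a$ this means $\|a\|\le n^{o(1)}b$. Matrices carry the operator norm, and $\lesssim$ hides constants and powers of $\log n$. All bounds are uniform in suppressed indices.

Consider a generic fit with regressors $W=(\tilde X^\top,Z^\top)^\top\in\mathbb R^d$. Here $W$ is a function of $(X,U)$ with $EWW^\top=I_d$, $d\lesssim p$ and sub-Gaussian norm $\lesssim1$. Sub-model $j$ has $Z=Z_j=X_j\phi(U)$, and the oracle has no $Z$. By equivariance, the estimation error $\theta=(\delta^\top,\gamma^\top)^\top$ minimizes

$$\mathcal L(a)=\sum_i\rho_\tau(\varepsilon_i-W_i^\top a).$$

If the design has full rank, the selected minimizer is a vertex. Almost surely its zero residuals then form a set $\mathcal I$ of exactly $d$ indices, with linearly independent $W_i$.

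Let $\theta^{(i)}$ be the fit without observation $i$, and $\theta^{(12)}$ the fit without observations 1 and 2. Put

$$t_i=W_i^\top\theta,\quad t_i^-=W_i^\top\theta^{(i)},\quad\bar\sigma_i=1\{\varepsilon_i<t_i\},\quad\sigma_i=1\{\varepsilon_i<t_i^-\},\quad\psi_i=\tau-1\{\varepsilon_i<0\}.$$

Bernstein's inequality and a union bound over a net of the sphere (Vershynin 2018, Section 4.6) give

$$W_i\prec\sqrt p,\qquad\sum_i\psi_iW_i,\quad\sum_i(W_iW_i^\top-I_d),\quad\sum_i\psi_iW_iW_i^\top\ \prec\sqrt{np}.\tag{2}$$

A further union bound over subsets gives

$$\max_{|J|\le k}\Big\|\sum_{i\in J}W_iW_i^\top\Big\|\prec p+k.\tag{3}$$

By the Cauchy–Schwarz inequality, for any random $c_i$ with $|c_i|\le1$,

$$\sum_{i\in\mathcal I}c_iW_i\prec p,\qquad\sum_{i=1}^nc_iW_i\prec n.\tag{4}$$

Note also that (A3) implies $|f(t)-f_0|\le C|t|$ for all $t$.

**Lemma 1**

(a) *$\theta\prec\sqrt{p/n}$ and $\theta-\theta^{(i)}\prec p/n$.*

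(b) *$t_i,t_i^-\prec\sqrt{p/n}$ and $t_i-t_i^-\prec p^{3/2}/n$.*

(c) *Outside a negligible event, $\sigma_i=\bar\sigma_i$ for all $i\notin\mathcal I$. Moreover,*

$$\sum_i(\sigma_i-\tau)W_i\prec p,\qquad\sum_i(\sigma_i-\tau)W_iW_i^\top\prec\sqrt{np}.$$

*Proof* (a) Take a unit vector $v$, $\|a\|\le n^{-1/4}$ and $0<r\le n^{-1/4}$. Let $A$ be the event that $|v^\top W|\ge1/2$ and that $\varepsilon$ lies strictly between $W^\top a$ and $W^\top(a+rv)$. The Paley–Zygmund inequality gives $P(|v^\top W|\ge1/2)\gtrsim1$. Outside a negligible event $\|W\|\le n^{1/5}$, and then $f\ge f_0/2$ on the interval in question. Hence $P(A)\gtrsim r$.

These events are Boolean combinations of six half-spaces, so their shatter coefficient satisfies $\log\mathbb S(2n)\le Cd\log n$. The relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1) states that, with probability at least $1-4e^{-x}$, all of them satisfy

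$$P(A)-P_n(A)\le2\sqrt{P(A)\{\log\mathbb S(2n)+x\}/n}.$$

Take $x=\log^2n$. Each observation in $A$ raises the slope of the convex function $t\mapsto\mathcal L(a+tv)$ by at least $1/2$ within $(0,r)$. Thus, outside a negligible event and simultaneously in $(a,v,r)$, the slope increases over $(0,r)$ by at least

$$nr(\log n)^{-C}-Cd\log^2n.$$

At $a=0$ the initial slope is at least $-\|\sum_i\psi_iW_i\|$. For any small $c>0$, the slope is therefore positive at $r=n^c\sqrt{p/n}$ in every direction, which proves the first bound. At $a=\theta^{(i)}$ the initial slope is at least $-\|W_i\|$, and $r=n^cp/n$ proves the second.

(b) The bound on $t_i^-$ holds because $W_i$ is independent of $\theta^{(i)}$. The others follow from (a), (2) and $p\le\sqrt n$.

(c) Suppose that residual $i$ is nonzero at $\theta$, and is zero or of the opposite sign at $\theta^{(i)}$. It then vanishes at some point of the segment joining them. There the $i$th loss is strictly smaller than at $\theta$, and by convexity the sum of the other losses is no larger. This contradicts the optimality of $\theta$.

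The subgradient condition reads $\sum_{i\notin\mathcal I}(\bar\sigma_i-\tau)W_i=\sum_{i\in\mathcal I}c_iW_i$ with $|c_i|\le1$, so (4) gives the vector bound. Finally, $\sigma_i-\tau\ne-\psi_i$ requires $|\varepsilon_i|\le|t_i^-|$. By (b) this holds for $O_\prec(\sqrt{np})$ indices, so (2) and (3) give the matrix bound. □

From now on we reset any estimation error to zero if its norm exceeds one or its design is singular. This affects only negligible events. All variables below then have polynomially bounded moments, so $\prec$ bounds pass to expectations.

The next lemma shows that a single fit has no correction of relative order $n^{-1/2}$. The proof combines a conditional form of the exact density of Koenker and Bassett (1978) with integration by parts in the manner of Stein (1981). Write $s^2=\tau(1-\tau)/f_0^2$.

**Lemma 2** $E\|\delta\|^2=s^2p/n+O_\prec(p^{5/2}/n^2)$.

*Proof* Let $\mathcal G$ be generated by the covariates, the set $\mathcal I$ and the signs $\bar\sigma_i$, $i\notin\mathcal I$. Suppose that $a$ has zero residuals on $\mathcal I$ and these signs elsewhere. For small $v$,

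$$\mathcal L(a+v)-\mathcal L(a)=\sum_{i\notin\mathcal I}(\bar\sigma_i-\tau)W_i^\top v+\sum_{i\in\mathcal I}\rho_\tau(-W_i^\top v).$$

By convexity, whether $a$ is the selected minimizer depends only on the covariates, $\mathcal I$ and the signs. Change variables from $(\varepsilon_i)_{i\in\mathcal I}$ to $a$ and integrate out the other errors. This shows that, before resetting, $\theta$ has conditional density given $\mathcal G$ proportional to

$$q(a)=\prod_{i\in\mathcal I}f(W_i^\top a)\prod_{i\notin\mathcal I}F(W_i^\top a)^{\bar\sigma_i}\{1-F(W_i^\top a)\}^{1-\bar\sigma_i}.$$

Put $\zeta=-\nabla\log q(\theta)=\sum_iW_iz_i(t_i)$ and $g=f/\{F(1-F)\}$. For $i\in\mathcal I$ we have $z_i=-f'/f$, which is bounded near zero together with its derivative. For $i\notin\mathcal I$,

$$z_i(t)=g(t)\{F(t)-\bar\sigma_i\}=g(0)(\tau-\bar\sigma_i)+\{s^{-2}+g'(0)(\tau-\bar\sigma_i)\}t+O(t^2).$$

By (4) and Lemma 1(b), the indices in $\mathcal I$ and the quadratic remainders contribute $O_\prec(p)$ to $\zeta$. Lemma 1 and (2) then give

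$$e:=\zeta-n\theta/s^2\prec p.\tag{5}$$

Take a smooth cutoff of $\theta$ that equals one for $\|\theta\|\le n^{-1/4}/2$, vanishes for $\|\theta\|\ge n^{-1/4}$, and has gradient $O(n^{1/4})$. Let $\chi$ be this cutoff multiplied by the indicator that the design has full rank and $\max_i\|W_i\|\le n^{1/5}$. On the support of $\chi$, the function $q$ is positive and twice continuously differentiable. For a $\mathcal G$-measurable $C^1$ vector field $b$, conditional integration by parts yields

$$E[\chi\,b^\top\zeta]=E[\chi\operatorname{div}b]+E[b^\top\nabla\chi].$$

For the polynomially bounded fields used below, the last term is $O(n^{-A})$ for every $A$, because $\{\chi\neq1\}$ is negligible.

Constant fields and (5) give $E\theta\prec p/n$, and likewise $E\theta^{(i)}\prec p/n$. Let $\Pi$ be the projection on the first $p$ coordinates. Expand $E[\chi\|\Pi e\|^2]\prec p^2$ and use the fields $\Pi\theta$ and $\Pi\zeta$. This gives

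$$\frac{n^2}{s^4}E\|\delta\|^2=\frac{2np}{s^2}-E\Big[\chi\sum_i\|\tilde X_i\|^2z_i'(t_i)\Big]+O_\prec(p^2).\tag{6}$$

For $i\notin\mathcal I$ we have $z_i'=k_1+k_2(F-\bar\sigma_i)$ near zero, where $k_1=gf$ and $k_2=g'$. Extend $k_1$ and $k_2$ to compactly supported $C^2$ and $C^1$ functions, respectively. By Lemma 1(b) and (c), the sum in (6) equals

$$\sum_{i=1}^n\|\tilde X_i\|^2\big[k_1(t_i^-)+k_2(t_i^-)\{F(t_i^-)-\sigma_i\}\big]+O_\prec(p^{5/2}).$$

The $k_2$ terms have mean zero, as one sees by integrating over $\varepsilon_i$. Since $W_i$ and $\theta^{(i)}$ are independent,

$$E\big[\|\tilde X_i\|^2k_1(t_i^-)\big]=\frac p{s^2}+k_1'(0)\,E\big[\|\tilde X\|^2W\big]^\top E\theta^{(i)}+O_\prec(p^2/n).$$

The middle term is also $O_\prec(p^2/n)$, because $\|E[\|\tilde X\|^2W]\|\le(E\|\tilde X\|^4)^{1/2}\le Cp$. Substituting in (6) proves the lemma. □

Next we compare two fits. Let $E_i$ denote expectation over observation $i$ alone. We have

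$$E_i[W_i(\sigma_i-\tau)]=f_0\theta^{(i)}+O_\prec(p/n)=f_0\theta+O_\prec(p/n).$$

Lemma 1(c) therefore gives

$$nf_0\theta=-\sum_i(1-E_i)[W_i(\sigma_i-\tau)]+O_\prec(p).\tag{7}$$

The following lemma uses a leave-two-out argument of the kind found in Rogers and Wagner (1978).

**Lemma 3** *Let primes refer to a second generic fit, or to the trivial fit $\theta'\equiv0$. Let $V$ be $\tilde X$ or $Z$, and put $\xi_i=(1-E_i)[V_i(\sigma_i-\sigma_i')]$. Then*

$$E\Big\|\sum_i\xi_i\Big\|^2=nf_0\,E\big[\|V\|^2\,|W^\top\theta-W'^\top\theta'|\big]+O_\prec(p^{5/2}),$$

*where $V$, $W$ and $W'$ belong to a new observation.*

*Proof* Since $E_1[V_1(\sigma_1-\sigma_1')]\prec\sqrt{p/n}$,

$$E\|\xi_1\|^2=E\big[\|V\|^2\,|F(W^\top\theta^{(1)})-F(W'^\top\theta'^{(1)})|\big]+O_\prec(p/n).$$

Linearizing $F$ and restoring observation 1 to the fits each cost $O_\prec(p^2/n)$. The diagonal terms thus give the main term, with error $O_\prec(p^2)$.

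For the cross terms, define $\xi_1^\circ$ and $\xi_2^\circ$ like $\xi_1$ and $\xi_2$, but with both observations left out of the fits. Then $\xi_1^\circ$ does not involve observation 2, while $E_2\xi_2=E_2\xi_2^\circ=0$. The same holds with the indices exchanged. Hence

$$E\xi_1^\top\xi_2=E(\xi_1-\xi_1^\circ)^\top(\xi_2-\xi_2^\circ).$$

Write $\xi_1-\xi_1^\circ=V_1J_1-E_1(V_1J_1)$, where $J_1$ is the change in $\sigma_1-\sigma_1'$. Then $|J_1|\le2$, and $E_1(V_1J_1)\prec p/n$ by Lemma 1(a) and the boundedness of $f$.

By independence, $W_1^\top(\theta^{(1)}-\theta^{(12)})\prec p/n$, and similarly for the second fit. Outside a negligible event, $J_1\ne0$ therefore implies the event $A_1$ that $\varepsilon_1$ lies within $n^cp/n$ of $W_1^\top\theta^{(12)}$ or of $W_1'^\top\theta'^{(12)}$. Define $A_2$ likewise.

Given all covariates and $\varepsilon_3,\dots,\varepsilon_n$, the events $A_1$ and $A_2$ are independent, each with probability $O(n^cp/n)$. Both $E|V_1^\top V_2|$ and $E\|V_1\|$ are at most $\sqrt d$. It follows that $E\xi_1^\top\xi_2\prec\sqrt p\,(p/n)^2$, and summing over pairs completes the proof. □

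Let $(\delta_j,\gamma_j)$ denote the estimation error of fit $j$, with $\gamma_0=0$ and $Z_0=0$.

**Lemma 4** *For some $c>0$,*

$$nE\gamma_j^\top\gamma_k=s^2B\Sigma_{jk}+O(n^{-c}),\qquad1\le j,k\le p,$$

$$\frac n{s^2}E\|\delta_j-\delta_k\|^2=\frac{\kappa_{jk}+O(pn^{-c})}{\sqrt{n\tau(1-\tau)}},\qquad0\le j,k\le p.$$

*Proof* Let $\gamma_j^\circ=(nf_0)^{-1}\sum_i\psi_iZ_{ij}$. Apply (7) and Lemma 3 with $V=Z_j$ and $\theta'\equiv0$ to get

$$n^2E\|\gamma_j-\gamma_j^\circ\|^2\prec\sqrt{np}+p^{5/2}\prec n^{5/6}.\tag{8}$$

Since $nE\gamma_j^{\circ\top}\gamma_k^\circ=s^2B\Sigma_{jk}$, the first claim follows.

Put $T=E[\|\tilde X\|^2|Z_j^\top\gamma_j^\circ-Z_k^\top\gamma_k^\circ|]$. Given the new observation $(x,u)$, the expression inside the absolute value is the mean of the centered i.i.d. variables

$$y_i=f_0^{-1}\psi_i\,\phi(u)^\top\phi(U_i)\,(x_jX_{ij}-x_kX_{ik}).$$

Their variance is $\nu^2=s^2\|\phi(u)\|^2(x_j^2+x_k^2-2\Sigma_{jk}x_jx_k)$. The three random factors are independent, so $E|y_i|^3\lesssim\nu^3$. When $\nu>0$, the $L^1$ Berry–Esseen bound (Goldstein 2010) gives

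$$\Big|E\big|n^{-1/2}\textstyle\sum_iy_i\big|-\nu\sqrt{2/\pi}\Big|\le E|y_1|^3/(\nu^2\sqrt n).$$

Hence $T=s\kappa_{jk}/\sqrt n+O_\prec(p/n)$, where $\kappa_{jk}\prec p$.

Let $m^2=n^2f_0^2E\|\delta_j-\delta_k\|^2$. Use Lemma 3 with $V=\tilde X$ for the fits $j$ and $k$. By (7), $m$ differs from $(E\|\sum_i\xi_i\|^2)^{1/2}$ by $O_\prec(p)$. By (8) and the Cauchy–Schwarz inequality,

$$E\Big\|\sum_i\xi_i\Big\|^2=nf_0T+O_\prec\big(pm+pn^{5/12}+p^{5/2}\big).$$

Thus $m^2\prec p\sqrt n+pm$, which gives $m\prec p^{1/2}n^{1/4}$. Substituting this back,

$$m^2=f_0s\sqrt n\,\kappa_{jk}+O_\prec\big(p^{3/2}n^{1/4}+pn^{5/12}+p^{5/2}\big).$$

By (A5) the error is $O(pn^{1/2-c})$ for some $c>0$. As $f_0s=\sqrt{\tau(1-\tau)}$, the second claim follows. □

We can now prove the theorem. Put $\omega=1-w_0$ and $\delta_w=\sum_jw_j\delta_j$. The prediction errors of the average and of the oracle are

$$G_w=\tilde X^\top\delta_w+\sum_{j\ge1}w_jZ_j^\top\gamma_j,\qquad G_0=\tilde X^\top\delta_0.$$

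The excess QPE is $E_*\Lambda(G_w)$, where $\Lambda(t)=\int_0^t\{F(z)-\tau\}dz$. By Lemma 1(a), $R_n(w)=E\Lambda(G_w)+O(n^{-A})$ for every $A$. Write $\Lambda(t)=f_0t^2/2+\Lambda_1(t)$, so that $|\Lambda_1''(t)|\le C|t|$. Lemma 2 and the bound $E|G_0|^3\prec(p/n)^{3/2}$ give the claim about $R_n(w^0)$.

By (A1) and (A4),

$$E_*G_w^2=\|\delta_w\|^2+\sum_{j,k\ge1}w_jw_k\Sigma_{jk}\gamma_j^\top\gamma_k.$$

We also have the ambiguity identity (Krogh and Vedelsby 1995)

$$\|\delta_w\|^2-\|\delta_0\|^2=\sum_{j\ge1}w_j\big(\|\delta_j\|^2-\|\delta_0\|^2\big)-\frac12\sum_{j\ne k}w_jw_k\|\delta_j-\delta_k\|^2.\tag{9}$$

Since $\sum_{j\ne k}w_jw_k\le2\omega$, Lemmas 2 and 4 show that $(n/s^2)E(G_w^2-G_0^2)$ equals the right side of (1).

It remains to bound the contribution of $\Lambda_1$. Let $\Delta=G_w-G_0$. Then

$$|\Lambda_1(G_w)-\Lambda_1(G_0)-\Lambda_1'(G_0)\Delta|\le C(|G_0|+|G_w|)\Delta^2.$$

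Because $\Delta=\tilde X^\top\{a+M\phi(U)\}$ for some vector $a$ and matrix $M$, (A2) and (A4) give $(E_*\Delta^4)^{1/2}\lesssim E_*\Delta^2$. Lemma 4 gives $nE\Delta^2\le n^{o(1)}\eta_n(w)$. Hence $n$ times the expectation of the right side is at most $n^{o(1)}\sqrt{p/n}\,\eta_n(w)+O(n^{-2})$.

Finally, $G_0$ does not involve $U$ and $E\phi(U)=0$. Therefore

$$n|E\Lambda_1'(G_0)\Delta|\le CnE\big[\|\delta_0\|^2\|\delta_w-\delta_0\|\big]\le\omega\,p^{3/2}n^{-3/4+o(1)}\le n^{-1/12+o(1)}\eta_n(w).$$

This proves (1). □

### A.2. Proof of Theorem 2

Here $\Sigma=I_p$. The first and third moments of the $\chi_1$ and $\chi_2$ laws give

$$\kappa_{0j}=\frac2\pi\ell(p+1),\qquad\kappa_{jk}=\ell(p+1),\qquad2\le j\ne k\le p.$$

All entries satisfy $\kappa_{jk}\le C\ell p$. Also $\ell\ge B/\sup\|\phi\|\ge(\log n)^{-C_0}$, so $n^{-c}=o(\ell)$.

(i) Put weight $n^{-3/4}$ on sub-model 2 and the rest on the oracle. The gain in (1) has exact order $\ell pn^{-5/4}$. It dominates both the cost $Bn^{-3/2}$ and the remainder.

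(ii) Uniformly over $\mathcal H_0$, (1) gives

$$\frac pBD_n(w)=\{1+o(1)\}\,p\sum_{j\ge1}w_j^2-\lambda_n\sum_{j,k}w_jw_k\frac{\kappa_{jk}}{\ell p}+o(1+\lambda_n).\tag{10}$$

At $\bar w$ we have $p\sum_jw_j^2=1$, and the double sum tends to one.

(iii) The hypothesis forces $p\to\infty$. Since $D_n(w^*)\le0$, (10) gives $\sum_{j\ge1}w_j^{*2}=O(1/p)$, and in particular $w_1^*\to0$. With $\omega=1-w_0^*$, the double sum in (10) is therefore $(4/\pi)\omega(1-\omega)+\omega^2+o(1)$. Since $p\sum_{j\ge1}w_j^{*2}\ge\omega^2$,

$$\frac pBD_n(w^*)\ge\Psi(\omega)+o(1),\qquad\Psi(\omega)=\omega^2-\lambda\Big\{\frac4\pi\omega(1-\omega)+\omega^2\Big\}.$$

Conversely, spreading any mass $\omega\in[0,1]$ equally over the $p$ sub-models attains $\Psi(\omega)+o(1)$. The function $\Psi$ is strictly convex, so $1-w_0^*$ converges to its minimizer on $[0,1]$. That minimizer is $\min[1,2\lambda/\{\pi+(4-\pi)\lambda\}]$. □

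### A.3. Proof of Theorem 3

Given $N$, the observations in the window are i.i.d., and $v=(U-u)/h$ is uniform on $[-1,1]$ and independent of $(X,\varepsilon)$. The fit indexed by $S$ is a generic fit of Section A.1 with sample size $N$ and

$$Z=\sqrt3\,v\,\Sigma_{SS}^{-1/2}X_S,\qquad\delta=\Sigma^{1/2}\{\widehat\alpha^S-\alpha(u)\}.$$

By Lemma 2, $\mathrm{MSE}(\widehat\alpha^S)=(s^2p/N)\{1+O(N^{-1/2-c})\}$, uniformly in $S$.

For $S=\{j\}$ this fit is sub-model $j$ with $B=1$ and $\phi=\sqrt3v$, for which $\ell=\sqrt3/2$. Identity (9) and Lemmas 2 and 4 give the expansion of $\mathrm{MSE}(\widehat\alpha_w)$, and the ratio follows. □

### A.4. Proof of Theorem 4

Measure $a$ from $\alpha(u)$. Up to an additive constant and the factor $h$, the population criterion of sub-model $j$ is

$$M_j(a,b)=\int K(v)\,E\Lambda\big(X^\top a+hv(bX_j-\dot\alpha^\top X)\big)\,dv.$$

It is strictly convex and coercive. Since $K$ and $\Lambda$ are even, $M_j(a,b)=M_j(-a,b)$, so the minimizer has the form $(0,b_j(h))$. As $h\to0$, the convex functions $h^{-2}M_j(0,b)$ converge to a positive multiple of $E(bX_j-\dot\alpha^\top X)^2$. Hence $b_j(h)\to b_j^*$.

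Put $T_j=hv\{b_j(h)X_j-\dot\alpha^\top X\}$. The Hessian of $M_j$ at its minimizer is positive definite, and its off-diagonal block vanishes because the integrand is odd in $v$. Since $f$ is even, $|f(t)-f_0|\le Ct^2$. The $a$-block is therefore

$$H_j=\int K(v)E[f(T_j)XX^\top]\,dv=f_0\Sigma+O(h^2).$$

A convex M-estimator is asymptotically linear if its population criterion has a unique minimizer with positive definite Hessian and its subgradients are square integrable (Niemiro 1992). With $v_i=(U_i-u)/h$, this gives

$$\sqrt{nh}\{\widehat\alpha^{\{j\}}-\alpha(u)\}=\frac{H_j^{-1}}{\sqrt{nh}}\sum_iK(v_i)\mathbf X_i\big(\tfrac12-1\{\varepsilon_i<T_{ij}\}\big)+o_p(1).$$

The $p$ estimators are thus jointly asymptotically normal. The product of the $j$th and $k$th sign factors is $1/4$ unless $\varepsilon$ lies between $T_j$ and $T_k$, in which case it is $-1/4$. Therefore

$$\Omega_w(h)=\sum_{j,k}w_jw_kH_j^{-1}\Big\{\int K^2(v)\,E\Big[XX^\top\Big(\frac14-\frac12|F(T_j)-F(T_k)|\Big)\Big]dv\Big\}H_k^{-1}.$$

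By dominated convergence, $|F(T_j)-F(T_k)|$ may be replaced by $f_0h|v|\,|b_j^*X_j-b_k^*X_k|$ with total error $o(h)$.

The fit indexed by $S$ is correctly specified. The same argument with zero displacement gives $\Omega_S=\Sigma^{-1}\int K^2/(4f_0^2)$. Taking traces proves the expansion.

If $\dot\alpha\ne0$, then some $b_j^*\neq0$. As $\Sigma$ is nonsingular, $b_j^*X_j-b_k^*X_k$ is not almost surely zero for $k\ne j$. The sum is therefore positive when $w_1,\dots,w_p>0$. □

## References

Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics, 9*, 323–375.

Cui, B., Yang, Y. (2026). Non-nested least-squares model averaging: Oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

De Angelis, D., Hall, P., Young, G. A. (1993). Analytical and bootstrap approximations to estimator distributions in $L^1$ regression. *Journal of the American Statistical Association, 88*, 1310–1316.

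Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. *The Annals of Statistics, 12*, 261–268.

Fernandes, M., Guerre, E., Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics, 39*, 338–357.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *The Annals of Probability, 38*, 1672–1689.

Kaigh, W. D., Lachenbruch, P. A. (1982). A generalized quantile estimator. *Communications in Statistics: Theory and Methods, 11*, 2217–2238.

Knight, K., Bassett, G. W. (n.d.). Second order improvements of sample quantiles using subsamples. Working paper, University of Toronto.

Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica, 46*, 33–50.

Krogh, A., Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *Advances in Neural Information Processing Systems, 7*, 231–238.

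Li, J., Xia, X., Wong, W. K., Nott, D. (2018). Varying-coefficient semiparametric model averaging prediction. *Biometrics, 74*, 1417–1426.

Lu, X., Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics, 188*, 40–58.

Mentch, L., Zhou, S. (2022). Getting better from worse: Augmented bagging and a cautionary tale of variable importance. *Journal of Machine Learning Research, 23*(224), 1–32.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *The Annals of Statistics, 20*, 1514–1533.

Peng, J., Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics, 229*, 246–262.

Portnoy, S. (2012). Nearly root-n approximation for regression quantile processes. *The Annals of Statistics, 40*, 1714–1736.

Rogers, W. H., Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *The Annals of Statistics, 6*, 506–514.

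Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics, 9*, 1135–1151.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge: Cambridge University Press.

Xu, W., Zhang, X. (2024). On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258.

Zhan, Z., Li, Y., Yang, Y., Lin, C. (2023). Model averaging for semiparametric varying coefficient quantile regression models. *Annals of the Institute of Statistical Mathematics, 75*, 649–681.
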